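\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large How Much of the Multiple-LATEs Variance Correction\\ Can Be Avoided? Bounds in the Homoskedastic Model}
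\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When instruments identify different local average treatment effects (LATEs), the variance of two-stage least squares (2SLS) contains a correction that the conventional formula omits (Lee, 2018). I ask how much of it can be avoided by estimating another average of the LATEs. The reduced form is homoskedastic, the instrument distribution is known, and the competitors are all smooth functions of the reduced-form coefficients that recover a constant effect and move one for one with a common shift in the effects. If the coefficients are unrestricted, no competitor dominates 2SLS in asymptotic variance. Known first-stage signs change the answer. For two instruments, I derive the exact frontier between the conventional variance and the correction. If the two are independent, allowing 10\% more of the former removes about 45\% of the latter, and no competitor uniformly removes more than about 77\%. For any number of independent or ordered instruments with known signs, and given a bound on the ratio of the error variances, I construct a convex average of LATEs that is as precise as 2SLS under constant effects and strictly more precise whenever the LATEs differ. Its guaranteed gain does not depend on the number of instruments and has the best possible order as heterogeneity vanishes.
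\end{abstract}

\section{Introduction}

An instrument identifies the average effect of a treatment among those whose treatment it changes, the local average treatment effect (LATE) of Imbens and Angrist (1994). Several instruments identify several LATEs, and a researcher who reports one number has to average them. Two-stage least squares (2SLS) does so with weights estimated from the first stage. Lee (2018), building on Hall and Inoue (2003), pointed out that conventional standard errors miss the sampling error in these weights and supplied a multiple-LATEs-robust replacement. With a homoskedastic reduced form and a known instrument distribution, which I assume throughout, the correct asymptotic variance is
\begin{equation}
V_{MR}=V_C+V_H .
\end{equation}
Here $V_C$ is the conventional variance, and the correction $V_H$ is proportional to the dispersion of the LATEs.

The case for the 2SLS weights is that they minimize the variance when effects are constant. That argument concerns $V_C$ only. Lee notes that other weight matrices give other averages of the LATEs, and shows how to compute their standard errors. This raises the question whether $V_H$ is a cost of heterogeneity itself or a cost of the way 2SLS averages.

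I study this question for the class of \emph{averaging rules}. These are the continuously differentiable functions of the reduced-form and first-stage coefficients that return the effect when it is constant and rise by $b$ when every effect rises by $b$. Their weights may depend on the first stage and on the differences between the LATEs. The answer turns on whether the signs of the first stage are known.

If the coefficients are unrestricted, the correction cannot be avoided. The only rule whose asymptotic variance never exceeds $V_{MR}$ is 2SLS (Proposition \ref{p1}). With normal errors, a finite-sample minimax bound close to $V_{MR}/n$ under strong instruments holds for every shift-equivariant estimator, smooth or not (Proposition \ref{p2}).

If the signs are known, part of the correction can be avoided. For two instruments, I find all pairs $(A,B)$ for which some rule has variance at most $AV_C+BV_H$ at every design (Proposition \ref{p3}). For any number of independent or ordered instruments, 2SLS is dominated once the ratio of the error variances has a known bound. An explicit convex average of the LATEs matches its variance under constant effects and has strictly smaller variance otherwise (Proposition \ref{p4}). When the ratio is known, the proportional gain is at least $s^2/20$, where $s=V_H/V_{MR}$. The order $s^2$ cannot be improved as $s\to0$, and weights that depend on the first stage alone cannot deliver such a gain (Proposition \ref{p5}).

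The closest work gives efficiency bounds for a weighting that has already been chosen. Chow and Kasahara (2026) obtain the local asymptotic minimax bound for a declared average of Wald estimands, including the contribution of estimated weights. Kang (2026) gives bounds for GMM pseudo-true values, uniformly over a class of weight matrices, and an oracle estimator that improves on GMM when the population moments and Jacobian are known. The lower bounds here hold for the best weighting, and the improvements are feasible. Andrews and Mikusheva (2026) show that with three or more possibly weak instruments 2SLS is inadmissible for its own estimand under squared error. Proposition \ref{p4} instead changes the estimand and lowers the first-order variance under strong instruments. The idea of choosing a causal estimand for its precision appears in Crump et al.\ (2009), Coussens and Spiess (2021), and Goldsmith-Pinkham, Hull, and Koles\'ar (2024). Andrews and Armstrong (2017) use known first-stage signs to obtain unbiased estimators.

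Section \ref{s2} defines averaging rules and treats unknown signs. Section \ref{s3} derives the frontier for two instruments, and Section \ref{s4} allows any number. Section \ref{s5} concludes. All proofs are in the appendix.

\section{Variance of an average of LATEs}
\label{s2}

Let $(Y_i,D_i,\bZ_i)$, $i=1,\dots,n$, be an iid sample of an outcome, a treatment, and a fixed number $q\ge2$ of instruments. The distribution of $\bZ_i$ is known, as in an encouragement experiment, and is normalized so that $E[\bZ_i]=0$ and $E[\bZ_i\bZ_i']=\mathbf I_q$. The reduced form and first stage are
\begin{equation}
Y_i=\mu_Y+\bZ_i'\bdel+u_i,\qquad D_i=\mu_D+\bZ_i'\bpi+v_i,\qquad \bpi\ne0,
\end{equation}
where $(u_i,v_i)$ has mean zero and a constant positive definite variance given $\bZ_i$. Bold $\bpi$ is the first stage, plain $\pi$ is the usual constant, and $|\cdot|$ is the Euclidean norm. Define
\begin{equation}
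\rho=\frac{\bpi'\bdel}{|\bpi|^2},\qquad \bg=\bdel-\rho\bpi,\qquad h=\frac{|\bg|}{|\bpi|}.
\end{equation}
Then $\rho$ is the 2SLS estimand, and $\bg=E[\bZ_i(Y_i-\rho D_i)]$ is the amount by which the moment condition fails. With independent binary instruments, $h$ is the standard deviation of the LATEs $\delta_j/\pi_j$ under the 2SLS weights $\pi_j^2/|\bpi|^2$.

Let $e_i=u_i-\rho v_i$, and let $\bSig$ be the variance of $(e_i,v_i)$, with entries $\sigma_e^2,\sigma_{ev},\sigma_v^2$. A \emph{design} is a triple $(\bdel,\bpi,\bSig)$ with $\bdel\in\R^q$ and $\bpi\in\Pi$. The open cone $\Pi\subset\R^q\setminus\{0\}$ expresses what is known about the first stage.

\begin{definition}
An \emph{averaging rule} is a continuously differentiable function $T$ on $\R^q\times\Pi$ such that $T(0,\bpi)=0$ and
\begin{equation}
\label{equiv}
T(\bdel+b\bpi,\bpi)=T(\bdel,\bpi)+b\quad\text{for all } b\in\R .
\end{equation}
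It is \emph{scale-free} if $T(\lambda\bdel,\lambda\bpi)=T(\bdel,\bpi)$ for all $\lambda>0$. It is a \emph{first-stage rule} if it is linear in $\bdel$.
\end{definition}

GMM with a fixed weight matrix, fixed weights on the LATEs, and complier-share weights are all scale-free first-stage rules. The definition excludes shrinkage toward a fixed number, which would lower the variance trivially. It also excludes estimands that depend on the error variance, such as that of LIML, which need not be a convex average of LATEs (Koles\'ar, 2013).

Let $(\hat\bdel,\hat\bpi)$ be the OLS estimates. For any continuously differentiable $T$, put $\ba=\nabla_{\bdel}T$ and $\bc=\nabla_{\bpi}T+\rho\ba$. By the delta method, $\sqrt n\{T(\hat\bdel,\hat\bpi)-T(\bdel,\bpi)\}$ is asymptotically normal with variance
\begin{equation}
\label{VT}
V_T=\sigma_e^2|\ba|^2+2\sigma_{ev}\ba'\bc+\sigma_v^2|\bc|^2 .
\end{equation}
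Its sample analog gives a consistent standard error. With normal errors the plug-in estimator is the maximum likelihood estimator, so $V_T$ is also the efficiency bound for the estimand $T$. For $T=\rho$ we have $\ba=\bpi/|\bpi|^2$ and $\bc=\bg/|\bpi|^2$, and \eqref{VT} becomes $V_{MR}=V_C+V_H$ with
\begin{equation}
V_C=\frac{\sigma_e^2}{|\bpi|^2},\qquad V_H=\frac{h^2\sigma_v^2}{|\bpi|^2}.
\end{equation}
I write $s=V_H/V_{MR}$ for the share of the correction.\footnote{I call $\hat\bpi'\hat\bdel/|\hat\bpi|^2$ the 2SLS estimator. The usual version weights by the sample variance of $\bZ_i$. This adds the same nonnegative term, $E[(\bZ_i'\bpi)^2(\bZ_i'\bg)^2]/|\bpi|^4$, to Lee's formula and to the conventional one, so their difference is still $V_H$.}

Given two orthonormal vectors $\bp_0,\bgam_0\in\R^q$, let
\begin{equation}
\label{frame}
\bp_\theta=\bp_0\cos\theta+\bgam_0\sin\theta,\qquad \bgam_\theta=-\bp_0\sin\theta+\bgam_0\cos\theta .
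\end{equation}
A \emph{circle of designs} is a family $\bpi=R\bp_\theta$, $\bg=Rh\bgam_\theta$, $0\le\theta\le2\pi$, with $R,h,\rho$ and $\bSig$ fixed. Every design lies on such a circle, and $V_{MR}$ is constant along it.

\begin{proposition}
\label{p1}
Let $\Pi=\R^q\setminus\{0\}$, fix $\bSig$, and let $T$ be an averaging rule.
\begin{enumerate}
\item[(i)] If $T$ is scale-free or $\sigma_{ev}=0$, then on every circle of designs
\[
\frac1{2\pi}\int_0^{2\pi}V_T\,d\theta=V_{MR}+\frac1{2\pi}\int_0^{2\pi}V_{T-\rho}\,d\theta .
\]
\item[(ii)] With neither restriction, if $V_T\le V_{MR}$ for all $(\bdel,\bpi)$, then $T=\rho$.
\end{enumerate}
\end{proposition}

Part (i) is a Gauss--Markov identity in which the estimand is free to vary. The reason for it is that the covariance between 2SLS and $T-\rho$ is proportional to the derivative of $T-\rho$ along the circle. To lower the variance, $T-\rho$ must decrease as the first stage rotates, and it cannot decrease all the way around.

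The next result also covers discontinuous procedures, such as using the instrument with the strongest estimated first stage or discarding outlying Wald estimates.

\begin{proposition}
\label{p2}
Suppose that $\hat\bdel-\rho\hat\bpi\sim N(\bg,\sigma_e^2\mathbf I_q/n)$ and $\hat\bpi\sim N(\bpi,\sigma_v^2\mathbf I_q/n)$ are independent. Let $\hat T$ be any measurable function of $(\hat\bdel,\hat\bpi)$ that satisfies \eqref{equiv} whenever $\hat\bpi\neq0$. For all $R,h>0$, with $\mu^2=nR^2/\sigma_v^2$,
\[
\sup_{|\bpi|=R,\ |\bg|=hR} n\,\mathrm{Var}(\hat T)\ \ge\ V_{MR}\left(1+\frac{q}{(1-s)\mu^2}\right)^{-1}.
\]
\end{proposition}

\begin{remark}[What is unrestricted]
Both propositions use designs near a sign change in the first stage. There a LATE with little weight can be very large although $h$ stays fixed. The propositions therefore apply when heterogeneity is measured by $h$, or when instruments may be invalid. They do not cover a model in which every LATE has a known bound.
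\end{remark}

\begin{remark}[Binary treatments]
A binary treatment generally makes the reduced form heteroskedastic; see Ding and Yap (2026). The asymptotic variance is then $E[\mathrm{Var}(\ba'\bZ_ie_i+\bc'\bZ_iv_i\mid\bZ_i)]$. If the conditional variance of $(e_i,v_i)$ lies between $(1-\zeta)\bSig$ and $(1+\zeta)\bSig$, this lies between $(1-\zeta)V_T$ and $(1+\zeta)V_T$.

The homoskedastic model arises as a limit when compliers are few. Let $\bZ_i$ have finite support, and take a design with distinct values of $\mathbf z'\bpi$ and $\sigma_v^2=\bar p(1-\bar p)$ for some $\bar p\in(0,1)$. With $U_i$ uniform and independent of $\bZ_i$, set $D_i=1\{U_i\le\bar p+\lambda\bZ_i'\bpi\}$. Let the untreated outcome be $(\sigma_{ev}/\sigma_v^2)1\{U_i\le\bar p\}$ plus independent noise of variance $\sigma_e^2-\sigma_{ev}^2/\sigma_v^2$. Give the compliers between adjacent values $\mathbf z,\tilde{\mathbf z}$ the effect $(\mathbf z-\tilde{\mathbf z})'\bdel/(\mathbf z-\tilde{\mathbf z})'\bpi$, and everyone else the effect $\rho$. This model satisfies the Imbens--Angrist conditions, has coefficients $(\lambda\bdel,\lambda\bpi)$, and has $\zeta\to0$ as $\lambda\to0$. For scale-free rules, $V_T/V_{MR}$ is thus a limit of variance ratios in binary-treatment models.
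\end{remark}

\section{Two instruments with known signs}
\label{s3}

Suppose now that the LATEs are $\rho_j=\bd_j'\bdel/\bd_j'\bpi$ for linearly independent $\bd_1,\dots,\bd_q$, and that each denominator is known to be positive. Then $\Pi$ is the interior of
\[
K=\{\bx:\bd_j'\bx\ge0,\ j=1,\dots,q\}.
\]
Call $K$ \emph{acute} if $\bx'\by\ge0$ for all $\bx,\by\in K$. There are two leading examples.
\begin{itemize}
\item \emph{Independent instruments.} For independent binary instruments that each encourage treatment, $K$ is the nonnegative orthant.
\item \emph{Ordered instruments.} Let $\bZ_i$ code $q+1$ values $\mathbf z_0,\dots,\mathbf z_q$ whose take-up rates have a known order, so that $\bd_j=\mathbf z_j-\mathbf z_{j-1}$. For $\bx,\by\in K$, the product $\bx'\by$ is the covariance of two nondecreasing functions of one variable, so $K$ is acute.
\end{itemize}
If $K$ is acute, every $\bx\in K$ belongs to the dual cone of $K$ and is therefore a nonnegative combination of the $\bd_j$. Hence, for nonzero $\bx\in K$, the IV estimand $\bx'\bdel/\bx'\bpi$ is a convex average of the LATEs. Taking $\bx=\bpi$ gives 2SLS.

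Call $(A,B)$ \emph{attainable} if some averaging rule satisfies
\begin{equation}
\label{AB}
V_T\le AV_C+BV_H
\end{equation}
at every design, including every $\bSig$. Since $\ba'\bpi=1$, no pair with $A<1$ is attainable, and 2SLS attains $(1,1)$. The case of interest is $A\ge1>B\ge0$, for which I define
\begin{align}
z(t)&=\frac{1}{1-B+t^2}\left(1+\sqrt{\frac{(A-1)B-At^2}{A-1-t^2}}\right),\label{z}\\
\alpha^*(A,B)&=\int_0^{\bar t}z(t)\,dt,\qquad \bar t=\sqrt{(A-1)B/A},
\end{align}
with $\alpha^*=0$ if $\bar t=0$. A \emph{sector of half-angle $\alpha$} is a set $\{R\bp_\theta:R>0,\ |\theta|<\alpha\}$, where $0<\alpha\le\pi/2$. Two independent instruments give $\alpha=\pi/4$, and three equally likely ordered values give $\alpha=\pi/6$.

\begin{proposition}
\label{p3}
Let $A\ge1>B\ge0$, let $q=2$, and let $\Pi$ be a sector of half-angle $\alpha$. Then $(A,B)$ is attainable if and only if $\alpha\le\alpha^*(A,B)$. In that case it is attained by the first-stage rule
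\begin{equation}
\label{opt}
T(\bdel,R\bp_\theta)=\frac{\{\bp_\theta-\tau(\theta)\bgam_\theta\}'\bdel}{R},\qquad\text{where }\int_0^{\tau(\theta)}z(t)\,dt=\theta .
\end{equation}
This rule is a convex average of the LATEs if $\alpha\le\pi/4$. For any $q$, the condition $\alpha\le\alpha^*(A,B)$ remains necessary if $\Pi$ contains a sector of half-angle $\alpha$.
\end{proposition}

Rule \eqref{opt} is an IV estimator whose instrument is the fitted first stage turned toward the middle of the sector. Letting the weights depend on the outcomes does not enlarge the attainable set. As $A\to\infty$, $\alpha^*(A,B)$ increases to
\[
\int_0^{\sqrt B}\frac{dt}{1-\sqrt{B-t^2}}=\frac{\pi/2+\arcsin\sqrt B}{\sqrt{1-B}}-\frac\pi2 ,
\]
which tends to zero with $B$. A positive fraction of the correction therefore remains however much conventional variance is accepted. Table \ref{t1} reports the frontier for independent instruments. It is steep near 2SLS: allowing 1\% more conventional variance removes a fifth of the correction.

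\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Factor $A$ on the conventional variance & 1 & 1.01 & 1.1 & 2 & $\infty$\\
Smallest factor $B$ on the correction & 1 & .80 & .55 & .31 & .23\\
\bottomrule
\end{tabular}
\caption{The frontier for two independent instruments with known signs. Entries for $A>1$ solve $\alpha^*(A,B)=\pi/4$ numerically and are rounded.}
\label{t1}
\end{table}

\section{A uniform improvement on 2SLS}
\label{s4}

Rule \eqref{opt} loses precision when effects are constant. To avoid the loss, a rule has to return to 2SLS as $h\to0$. I construct such a rule for any $q$.

Let $K$ be acute and let $P$ be the Euclidean projection onto $K$. For independent instruments $P$ takes positive parts, and for ordered instruments it is isotonic regression. If $\bg\ne0$, put $\bp=\bpi/|\bpi|$, $\bgam=\bg/|\bg|$, and
\begin{equation}
\br=\frac12\int_0^{2\pi}P(\bp\cos\phi+\bgam\sin\phi)\,d\phi .
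\end{equation}
For independent instruments this is simply $r_j=(p_j^2+\gamma_j^2)^{1/2}$. Given $M>0$ and $0<\epsilon_0\le1/3$, define
\begin{equation}
\label{Tstar}
T^*=\rho+\epsilon_0\,\bar s\,\frac{\br'\bg}{|\bpi|},\qquad \bar s=\frac{h^2}{M^2+h^2},
\end{equation}
with $T^*=\rho$ if $\bg=0$. The vector $\br$ depends only on the plane spanned by $\bpi$ and $\bdel$, so it stays fixed along a circle of designs. As a result $\br'\bg$ decreases along the arc of the circle that lies in $\Pi$, which is what a reduction in variance requires.

\begin{proposition}
\label{p4}
Let $\Pi$ be the interior of an acute cone $K$. Then $T^*$ is a scale-free averaging rule and a convex average of the LATEs, and $V_{T^*}=V_{MR}$ when $h=0$.
\begin{enumerate}
\item[(i)] If $\epsilon_0=1/20$, then at every design with $\sigma_e\le M\sigma_v$,
\[
V_{T^*}\le\left(1-\frac{\bar s^{\,2}}{20}\right)V_{MR}.
\]
At all other designs, $V_{T^*}\le1.05\,V_{MR}$.
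\item[(ii)] If $\epsilon_0=1/3$, then $V_{T^*}/V_{MR}\le2/3+o(1)$ as $h\to\infty$ with $\bSig$ and $M$ fixed, uniformly in $q$, $K$, and the rest of the design.
\end{enumerate}
\end{proposition}

Some restriction like $\sigma_e\le M\sigma_v$ is needed. A rule with $V_T\le V_{MR}$ for every $\bSig$ must have $|\ba|\le1/|\bpi|$, and together with $\ba'\bpi=1$ this forces $T=\rho$.

When $M=\sigma_e/\sigma_v$ we have $\bar s=s$. The last proposition shows that the exponent in $s^2$ is optimal and that the dependence of the weights on the outcomes is essential.

\begin{proposition}
\label{p5}
Fix $\bSig$, and let $\varrho=\sigma_{ev}/(\sigma_e\sigma_v)$.
\begin{enumerate}
\item[(i)] Suppose $\Pi$ contains a sector of half-angle $\alpha$. If for some $h_0>0$ an averaging rule has $V_T\le(1-Cs^2)V_{MR}$ for all $(\bdel,\bpi)$ with $h\le h_0$, then
\[
C\le\frac{2\pi^2}{3\alpha^2(1-\varrho^2)} .
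\]
\item[(ii)] Let $\Pi$ be the interior of an acute cone $K$, and let $\omega<1$ be the length of an average of finitely many unit vectors in $K$. If a first-stage rule satisfies \eqref{AB} for all $(\bdel,\bpi)$ at this $\bSig$, with $0\le B\le1$, then
\[
1-\sqrt B\le\frac4\pi\,\sqrt{A-1}\;\frac{\omega}{\sqrt{1-\omega^2}} .
\]
One can take $\omega^2=1/q$ for independent instruments, and $\omega^2\le6/\log_2q$ for $q+1$ equally likely ordered values.
\end{enumerate}
\end{proposition}

In both examples, for any fixed $A$, the fraction of the correction that first-stage rules can remove vanishes as $q$ grows. This is not so for $T^*$. Since $s^2\ge2s-1$, Proposition \ref{p4}(i) with $M=\sigma_e/\sigma_v$ gives $V_{T^*}\le1.05\,V_C+0.95\,V_H$ for every $q$. With 128 or more independent instruments, no first-stage rule satisfies this inequality.

\section{Conclusion}
\label{s5}

In the homoskedastic model with unrestricted coefficients, the variance derived by Lee (2018) cannot be uniformly improved by any averaging rule. With independent or ordered instruments of known sign and a bound on the ratio of the error variances, it can be, and the improved estimand is still a convex average of LATEs. Knowing the direction in which the instruments work is therefore a source of precision as well as of interpretation.

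The improvement changes the estimand, so it suits a researcher who wants a convex summary of the LATEs and has no attachment to the 2SLS weights. It matters only when the correction is a sizable share of the variance. I have not determined the exact frontier for three or more instruments, the best constant in Proposition \ref{p4}, or the corresponding bounds under general heteroskedasticity.

\appendix
\section*{Appendix}
\section{Proofs of Propositions}

The lower bounds average over closed paths and over scales, as in Hunt--Stein arguments, and use differential inequalities in the manner of Hodges and Lehmann (1951). Bounding the size of a gradient by integrals along closed curves is also familiar from weak KAM theory (Contreras et al., 1998).

Fix $\bp_0,\bgam_0$ as in \eqref{frame} and an averaging rule $T$. Wherever $\bp_\theta\in\Pi$, define
\[
f(\theta,\eta,\ell)=T(R\eta\bgam_\theta,R\bp_\theta),\qquad R=\exp(\ell),\quad \eta,\ell\in\R .
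\]
Then $f$ is continuously differentiable and $f(\theta,0,\ell)=0$. Subscripts on $f$ denote partial derivatives.

\begin{lemma}
\label{l1}
At a design with $\bpi=R\bp_\theta$ and $\bg=R\eta\bgam_\theta$, so that $h=|\eta|$, the coordinates of $R\ba$ and $R\bc$ along $(\bp_\theta,\bgam_\theta)$ are
\begin{equation}
\label{coord}
(1,\ f_\eta)\qquad\text{and}\qquad(f_\ell-\eta f_\eta,\ \eta+f_\theta).
\end{equation}
Moreover, with $\tilde\sigma^2=\sigma_e^2-\sigma_{ev}^2/\sigma_v^2>0$,
\begin{equation}
\label{key}
R^2(V_T-V_{MR})=2\sigma_{ev}f_\ell+2\eta\sigma_v^2f_\theta+R^2V_{T-\rho},\qquad R^2V_{T-\rho}\ge\tilde\sigma^2f_\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{equiv} shows that $\ba'\bpi=1$ and that $\ba$ and $\bc$ do not change when a multiple of $\bpi$ is added to $\bdel$. We may thus take $\rho=0$, so that $\bc=\nabla_{\bpi}T$. The chain rule gives
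\[
f_\eta=R\ba'\bgam_\theta,\qquad f_\ell=R(\eta\ba'\bgam_\theta+\bc'\bp_\theta),\qquad f_\theta=R(-\eta\ba'\bp_\theta+\bc'\bgam_\theta),
\]
and \eqref{coord} follows. For 2SLS the two vectors lie in the plane and have coordinates $(1,0)$ and $(0,\eta)$. For $T-\rho$ the coordinates in the plane are $(0,f_\eta)$ and $(f_\ell-\eta f_\eta,f_\theta)$. The asymptotic covariance of the two estimators, multiplied by $R^2$, is therefore
\[
\sigma_{ev}\{(f_\ell-\eta f_\eta)+\eta f_\eta\}+\sigma_v^2\eta f_\theta .
\]
This proves the equality in \eqref{key}. The $\bgam_\theta$ coordinate alone contributes $\mathrm{Var}(f_\eta e_i+f_\theta v_i)\ge\tilde\sigma^2f_\eta^2$ to $R^2V_{T-\rho}$.
\end{proof}

\subsection*{Proposition \ref{p1}}
\begin{proof}
(i) Either assumption gives $\sigma_{ev}f_\ell=0$. Since $f$ is periodic in $\theta$, $f_\theta$ integrates to zero, and the claim follows from \eqref{key}.

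(ii) Fix $H>0$. Let $I(\ell)$ and $J(\ell)$ be the integrals of $f$ and $f_\eta^2$ over $(\theta,\eta)\in[0,2\pi]\times[0,H]$. Integrating \eqref{key} gives
\begin{equation}
\label{IJ}
2\sigma_{ev}\,\frac{dI}{d\ell}+\tilde\sigma^2J\le0 .
\end{equation}
If $\sigma_{ev}=0$, then $J\equiv0$. Otherwise, note that $I=\iint(H-\eta)f_\eta\,d\eta\,d\theta$, so $I^2\le(2\pi H^3/3)J$. After reversing the direction of $\ell$ if necessary, $dI/d\ell\le-c_0I^2$ on all of $\R$ for some $c_0>0$. Thus $I$ is nonincreasing, and $1/I$ has derivative at least $c_0$ wherever $I\ne0$. A negative value of $I$ would force $1/I$ to reach zero at some larger $\ell$, and a positive value would force this at some smaller $\ell$. Both are impossible. Hence $I\equiv0$, and $J\equiv0$ by \eqref{IJ}.

Since $H$ is arbitrary, $f=0$ for all $\eta\ge0$. Every $(\bg,\bpi)$ has the form in Lemma \ref{l1} with $\eta\ge0$ for some $\bp_0,\bgam_0$. Therefore $T(\bdel,\bpi)=\rho+T(\bg,\bpi)=\rho$.
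\end{proof}

\subsection*{Proposition \ref{p2}}
\begin{proof}
Let $W=\sigma_e^2+h^2\sigma_v^2$ and $\lambda=W/(h\sigma_v^2)$. Let $Q_\theta$ be the distribution of $(\hat\bdel,\hat\bpi)$ when $\bpi=R\bp_\theta$, $\bg=Rh\bgam_\theta$ and $\rho=\lambda\theta$. We may assume that the variance of $\hat T$ under every $Q_\theta$ is at most some finite $\bar V$. Let $\psi(\theta)$ be its mean. By \eqref{equiv},
\[
\hat T-\lambda\theta=\hat T(\hat\bdel-\lambda\theta\hat\bpi,\hat\bpi),
\]
and the distribution of the right side under $Q_\theta$ is periodic in $\theta$. Hence $\psi(2\pi)-\psi(0)=2\pi\lambda$.

Write $\boldsymbol\varepsilon=\hat\bdel-\lambda\theta\hat\bpi-Rh\bgam_\theta$ and $\boldsymbol\nu=\hat\bpi-R\bp_\theta$. Up to a constant, the log density of $Q_\theta$ is $-n|\boldsymbol\varepsilon|^2/(2\sigma_e^2)-n|\boldsymbol\nu|^2/(2\sigma_v^2)$. The score is
\[
\frac n{\sigma_e^2}\,\boldsymbol\varepsilon'(\lambda\hat\bpi-Rh\bp_\theta)+\frac{nR}{\sigma_v^2}\,\boldsymbol\nu'\bgam_\theta .
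\]
Since $\boldsymbol\varepsilon$ and $\boldsymbol\nu$ are independent and $\lambda-h=\sigma_e^2/(h\sigma_v^2)$, the Fisher information is
\[
\mathcal I=\frac{nR^2(\lambda-h)^2+\lambda^2q\sigma_v^2}{\sigma_e^2}+\frac{nR^2}{\sigma_v^2}
=\lambda^2\left(\frac{nR^2}W+\frac{q\sigma_v^2}{\sigma_e^2}\right).
\]
The Cauchy--Schwarz inequality gives $\{\psi(\vartheta)-\psi(\theta)\}^2\le\bar V\chi^2(Q_\vartheta\|Q_\theta)$ (Chapman and Robbins, 1951). In a smooth nondegenerate normal family, $\chi^2(Q_\vartheta\|Q_\theta)/(\vartheta-\theta)^2\to\mathcal I$ as $\vartheta\to\theta$. Thus $\psi$ is Lipschitz with constant $(\bar V\mathcal I)^{1/2}$, and $\bar V\ge\lambda^2/\mathcal I$. This is the stated bound, because $V_{MR}=W/R^2$ and $1-s=\sigma_e^2/W$.
\end{proof}

\subsection*{Proposition \ref{p3}}
\begin{proof}
Put $m=A-1$. Let $\mathcal C$ be the compact convex set of triples $(t,k,w)$ such that
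\[
(x+ky)^2+\{tx+(1-w)y\}^2\le Ax^2+By^2\quad\text{for all }x,y\in\R .
\]

\emph{Step 1: a section of $\mathcal C$.} We have $(t,-t,w)\in\mathcal C$ if and only if
\begin{equation}
\label{N}
\begin{pmatrix}m-t^2&tw\\ tw&B-t^2-(1-w)^2\end{pmatrix}\quad\text{is positive semidefinite.}
\end{equation}
This requires $t^2\le m$ and $w\ge1-\sqrt B>0$. If $m>0$ it requires $t^2<m$, since $t^2=m$ would force $tw=0$. For $t^2<m$ and $w>0$, \eqref{N} is equivalent to a nonnegative determinant, that is, to
\[
\frac{1-B+t^2}{w^2}-\frac2w+\frac m{m-t^2}\le0 .
\]
This quadratic in $1/w$ has real roots exactly when $|t|\le\bar t$, and its larger root is $z(t)$. So, for $m>0$, $(t,-t,w)\in\mathcal C$ implies $|t|\le\bar t$ and $wz(t)\ge1$. Conversely, $(t,-t,1/z(t))\in\mathcal C$ whenever $|t|\le\bar t$.

\emph{Step 2: reduction to a function of $\theta$.} Let $q$ be arbitrary and suppose that $T$ attains $(A,B)$ on the sector. For $\eta>0$, let $(\sigma_e^2,\sigma_{ev},\sigma_v^2)$ tend to $(x^2,xy/\eta,y^2/\eta^2)$ in \eqref{AB}. This gives
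\[
|xR\ba+yR\bc/\eta|^2\le Ax^2+By^2,
\]
and projecting onto the plane of the sector can only reduce the left side. Write $f=\eta\,\kappa(\theta,\xi,\ell)$ with $\xi=\log\eta$. By \eqref{coord},
\begin{equation}
\label{inC}
(\kappa+\kappa_\xi,\ \kappa_\ell-\kappa-\kappa_\xi,\ -\kappa_\theta)\in\mathcal C .
\end{equation}
In particular $|f_\eta|\le\sqrt m$, and hence $|\kappa|\le\sqrt m$ because $f(\theta,0,\ell)=0$.

Let $t_N(\theta)$ be the average of $\kappa$ over $(\xi,\ell)\in[0,N]^2$. The averages of $\kappa_\xi$ and $\kappa_\ell$ are at most $2\sqrt m/N$ in absolute value. By \eqref{inC} and convexity, $(t_N,-t_N,-\dot t_N)$ is within $O(1/N)$ of $\mathcal C$, uniformly in $\theta$, where a dot denotes the derivative. The $t_N$ are thus uniformly bounded and uniformly Lipschitz, and a subsequence converges uniformly to a Lipschitz function $t$. The average of $(t,-t,-\dot t)$ over any interval is the limit of the corresponding averages for $t_N$, so it lies in $\mathcal C$. Therefore $(t,-t,-\dot t)\in\mathcal C$ almost everywhere on $(-\alpha,\alpha)$.

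\emph{Step 3: necessity.} By Step 1, $-\dot t\ge1-\sqrt B>0$ almost everywhere. Hence $t$ is not constant, which rules out $m=0$ and $\bar t=0$. Step 1 then gives $|t|\le\bar t$ and $1\le-\dot t\,z(t)$. Integrating over $(-\alpha,\alpha)$,
\[
2\alpha\le\int_{-\bar t}^{\bar t}z(t)\,dt=2\alpha^*(A,B).
\]

\emph{Step 4: sufficiency.} Let $q=2$ and $\alpha\le\alpha^*(A,B)$. Then $\tau$ is well defined and smooth on $(-\alpha,\alpha)$, and \eqref{opt} is an averaging rule with $f=\eta t$, where $t=-\tau$. By \eqref{coord}, $R\ba=(1,t)$ and $R\bc=\eta(-t,1-w)$, where $w=\dot\tau=1/z(t)$. Step 1 shows that $|xR\ba+yR\bc|^2\le Ax^2+B\eta^2y^2$ for all $x,y,\eta$. Substituting $(e_i,v_i)$ for $(x,y)$ and taking expectations gives \eqref{AB}.

Finally, $\bar t^{\,2}\le B$ implies $z\ge1$, so $\tau(\theta)$ has the sign of $\theta$ and $|\tau(\theta)|\le|\theta|$. The instrument $\bp_\theta-\tau\bgam_\theta$ has angle $\theta-\arctan\tau$, which lies between $0$ and $\theta$. It therefore belongs to $K$, and $K$ is acute if $\alpha\le\pi/4$.
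\end{proof}

\subsection*{Proposition \ref{p4}}
\begin{proof}
I use three properties of projection onto a closed convex cone (Moreau, 1965): $\bx'P\bx=|P\bx|^2$; $\by'P\bx\ge\by'\bx$ for $\by\in K$; and $\Phi(\bx)=|P\bx|^2/2$ is continuously differentiable with gradient $P\bx$.

Suppose first that $\bg\ne0$. Let $\bx_\phi=\bp\cos\phi+\bgam\sin\phi$, $F=\bgam'\br$, $G=\bp'\br$, and $\epsilon=\epsilon_0\bar s$, so that $T^*=\rho+\epsilon hF$. A superscript $\perp$ denotes the component orthogonal to both $\bp$ and $\bgam$.

\emph{Step 1: bounds on $\br$.} Let $\by_\phi=P\bx_\phi+P(-\bx_\phi)$, so that $\br=\frac12\int_0^\pi\by_\phi\,d\phi$. Put $S=|P\bx_\phi|^2+|P(-\bx_\phi)|^2$. Then
\[
S=\bx_\phi'\{P\bx_\phi-P(-\bx_\phi)\}\le|P\bx_\phi-P(-\bx_\phi)|,
\]
and the parallelogram law gives $|\by_\phi|^2\le2S-S^2\le1$. Since $\bp\in K$ and $K$ is acute, $\bp'P\bx\ge\max(\bp'\bx,0)$ for every $\bx$. Hence $\bp'\by_\phi\ge|\cos\phi|$, and the component of $\by_\phi$ orthogonal to $\bp$ has length at most $|\sin\phi|$. Integrating,
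\begin{equation}
\label{FG}
1\le G\le\pi/2,\qquad|F|\le1 .
\end{equation}
Now $T^*=\{(1-\epsilon G)\bp+\epsilon\br\}'\bdel/|\bpi|$. The vector in braces lies in $K$, because $\br\in K$ and $\epsilon G\le\pi/6<1$, and its inner product with $\bp$ is one. Thus $T^*$ is a convex average of the LATEs.

\emph{Step 2: the derivative of $F$.} Let $\dot\bx_\phi=d\bx_\phi/d\phi$. We have $\bgam=\bx_\phi\sin\phi+\dot\bx_\phi\cos\phi$ and $\bp=\bx_\phi\cos\phi-\dot\bx_\phi\sin\phi$. Also $\bx_\phi'P\bx_\phi=2\Phi(\bx_\phi)$ and $\dot\bx_\phi'P\bx_\phi=d\Phi(\bx_\phi)/d\phi$. Integration by parts gives
\[
F=\frac32\int_0^{2\pi}\Phi(\bx_\phi)\sin\phi\,d\phi,\qquad G=\frac32\int_0^{2\pi}\Phi(\bx_\phi)\cos\phi\,d\phi .
\]
In particular, $F$ is continuously differentiable in $(\bp,\bgam)$. Any variation that preserves orthonormality has the form $d\bp=\bgam\,d\theta+d\bp^\perp$, $d\bgam=-\bp\,d\theta+d\bgam^\perp$. It yields $d\bx_\phi=\dot\bx_\phi\,d\theta+\cos\phi\,d\bp^\perp+\sin\phi\,d\bgam^\perp$. After another integration by parts,
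\begin{equation}
\label{dF}
dF=-G\,d\theta+\bF_1'd\bp^\perp+\bF_2'd\bgam^\perp,
\end{equation}
where
\[
\bF_1=\frac32\int_0^\pi\by_\phi^\perp\sin\phi\cos\phi\,d\phi,\qquad \bF_2=\frac32\int_0^\pi\by_\phi^\perp\sin^2\phi\,d\phi .
\]
Since $|\by_\phi^\perp|\le|\sin\phi|$, we have $|\bF_1|\le1$ and $|\bF_2|\le2$.

\emph{Step 3: the variance.} Let $(\mathsf e_1,\mathsf e_2,\mathbf e^\perp)$ be the components of $(d\bdel-\rho\,d\bpi)/|\bpi|$ along $\bp$, along $\bgam$, and orthogonal to both. Define $(\mathsf v_1,\mathsf v_2,\mathbf v^\perp)$ from $d\bpi/|\bpi|$ in the same way. Direct differentiation gives
\[
d\rho=\mathsf e_1+h\mathsf v_2,\quad dh=\mathsf e_2-h\mathsf v_1,\quad d\theta=\mathsf v_2,\quad d\bp^\perp=\mathbf v^\perp,\quad d\bgam^\perp=\mathbf e^\perp/h .
\]
Also $d(\epsilon h)=k\epsilon\,dh$ with $k=3-2\bar s\in[1,3]$. By \eqref{dF},
\begin{equation}
\label{dT}
dT^*=(\mathsf e_1-\epsilon kFh\,\mathsf v_1)+\{\epsilon kF\mathsf e_2+(1-\epsilon G)h\,\mathsf v_2\}+\epsilon(\bF_2'\mathbf e^\perp+h\bF_1'\mathbf v^\perp).
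\end{equation}
Near any point with $\bg=0$, $T^*-\rho$ is $O(h^3)$ and its gradient is $O(h^2)$. Hence $T^*$ is continuously differentiable everywhere, and $V_{T^*}=V_{MR}$ at $h=0$. It satisfies \eqref{equiv} and is scale-free by construction.

The three terms of \eqref{dT} involve orthogonal directions, so their variances add. The terms in $\sigma_{ev}$ that are linear in $\epsilon$ cancel, and
\begin{align*}
|\bpi|^2V_{T^*}\le{}&\sigma_e^2+(1-\epsilon G)^2h^2\sigma_v^2+\epsilon^2k^2F^2(\sigma_e^2+h^2\sigma_v^2)\\
&-2\epsilon^2kFGh\sigma_{ev}+\epsilon^2(2\sigma_e+h\sigma_v)^2 .
\end{align*}
Divide by $\sigma_e^2+h^2\sigma_v^2$, and use \eqref{FG} and $0\le1-\epsilon G\le1-\epsilon$, to obtain
\begin{equation}
\label{ratio}
\frac{V_{T^*}}{V_{MR}}\le1-2\epsilon s+\epsilon^2\left\{k^2+4-2s+(\pi k+4)\sqrt{s(1-s)}\right\}.
\end{equation}
The expression in braces is at most $13+(3\pi+4)/2<20$.

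For (i), $\epsilon=\bar s/20$, so the right side of \eqref{ratio} is at most $1-\bar s s/10+\bar s^{\,2}/20$. This never exceeds $1.05$. If $\sigma_e\le M\sigma_v$, then $s\ge\bar s$ and it is at most $1-\bar s^{\,2}/20$. For (ii), $s\to1$, $k\to1$ and $\epsilon\to1/3$, so the right side of \eqref{ratio} tends to $1-2/3+3/9=2/3$.
\end{proof}

\subsection*{Proposition \ref{p5}}
\begin{proof}
(i) Assume $C>0$ and fix $0<H\le h_0$. For $|\theta|<\alpha$ and $0\le\eta\le H$, \eqref{key} gives
\begin{equation}
\label{ric}
2\sigma_{ev}f_\ell+2\eta\sigma_v^2f_\theta+\tilde\sigma^2f_\eta^2\le-\frac{C\sigma_v^4\eta^4}{\sigma_e^2+H^2\sigma_v^2}.
\end{equation}
On this set $V_T\le V_{MR}$, so $V_{T-\rho}\le4V_{MR}$. By \eqref{key}, $f_\eta$ is bounded there, uniformly in $\ell$, and so is $f$. Define
\[
I(\theta)=\frac1N\int_0^N\!\!\int_0^H\eta f\,d\eta\,d\ell=\frac1N\int_0^N\!\!\int_0^H\frac{H^2-\eta^2}2f_\eta\,d\eta\,d\ell .
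\]
By the Cauchy--Schwarz inequality, $I^2\le(2H^5/15)N^{-1}\iint f_\eta^2\,d\eta\,d\ell$. Integrate \eqref{ric} over $\eta\in[0,H]$ and average over $\ell\in[0,N]$. The term in $f_\ell$ contributes $O(1/N)$ uniformly in $\theta$. Thus $\dot I\le-(c_1I^2+c_2)$ on $(-\alpha,\alpha)$, with constants
\[
c_1=\frac{15\tilde\sigma^2}{4\sigma_v^2H^5},\qquad c_2=\frac{C\sigma_v^2H^5}{10(\sigma_e^2+H^2\sigma_v^2)}-O(1/N).
\]
For large $N$ we have $c_2>0$, and $\arctan(I\sqrt{c_1/c_2})$ decreases at rate at least $\sqrt{c_1c_2}$. Hence $2\alpha\sqrt{c_1c_2}\le\pi$. Letting $N\to\infty$ and then $H\to0$ gives $\frac38C(1-\varrho^2)\le\pi^2/(4\alpha^2)$.

(ii) On unit vectors $\bp\in\Pi$ the rule is $T=\{\bp+\bt(\bp)\}'\bdel$ with $\bt(\bp)'\bp=0$. At $h=0$ we have $\bc=0$, so \eqref{AB} gives $|\bt|^2\le A-1$. Along an arc $\bp_\theta$ in $\Pi$, $f(\theta,\eta,0)=\eta\kappa(\theta)$ with $\kappa(\theta)=\bt(\bp_\theta)'\bgam_\theta$. The vector $\ba$ does not depend on $\eta$, and $\bc$ is proportional to $\eta$. Dividing \eqref{AB} by $\eta^2$, letting $\eta\to\infty$ and using \eqref{coord}, we get $|1+\dot\kappa|\le\sqrt B$.

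Take unit vectors $\bx=\bp_0$ and $\by=\bp_\vartheta$ in $\Pi$. Acuteness allows $0\le\vartheta\le\pi/2$, and the arc between them lies in $\Pi$ by convexity. Then
\begin{align*}
\bt(\bx)'\by+\bt(\by)'\bx&=\{\kappa(0)-\kappa(\vartheta)\}\sin\vartheta\\
&\ge(1-\sqrt B)\,\vartheta\sin\vartheta\ \ge\ (1-\sqrt B)\,\frac\pi2\,(1-\bx'\by).
\end{align*}
The last step uses $\tan(\vartheta/2)\le2\vartheta/\pi$ on $[0,\pi/2]$.

Let $\bX$ be uniform on a finite collection of unit vectors in $\Pi$, with mean $\bar\bx$ and $|\bar\bx|=\omega$. Applying the inequality to two independent copies of $\bX$ and taking expectations gives
\[
(1-\sqrt B)\,\frac\pi2\,(1-\omega^2)\le2E[\bt(\bX)'\bar\bx].
\]
Since $\bt(\bX)$ is orthogonal to $\bX$ and $E[\bX'\bar\bx]=\omega^2$, Jensen's inequality yields
\[
E[\bt(\bX)'\bar\bx]\le\sqrt{A-1}\;E\sqrt{\omega^2-(\bX'\bar\bx)^2}\le\sqrt{A-1}\,\sqrt{\omega^2-\omega^4}.
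\]
This proves the bound. It extends to unit vectors in $K$ by approximating them from $\Pi$.

For independent instruments, average the $q$ coordinate vectors to get $\omega^2=1/q$. For ordered instruments, take the unit vectors that correspond to the standardized indicators of the top $2^j$ values, $j=0,\dots,\lfloor\log_2q\rfloor$. Indicators of nested events with probabilities $x\le y$ have correlation $\{x(1-y)/(y(1-x))\}^{1/2}\le(x/y)^{1/2}$. Vectors $j$ and $k$ therefore have inner product at most $2^{-|j-k|/2}$, and
\[
\omega^2\le\frac{1+2/(\sqrt2-1)}{\lfloor\log_2q\rfloor+1}\le\frac6{\log_2q}.\qedhere
\]
\end{proof}

\small
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Andrews, I. and Armstrong, T. B. (2017). Unbiased instrumental variables estimation under known first-stage sign. Quantitative Economics, 8(2), 479--503.
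\item Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.
\item Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. Annals of Mathematical Statistics, 22(4), 581--586.
\item Chow, C. P. and Kasahara, H. (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.
\item Contreras, G., Iturriaga, R., Paternain, G. P., and Paternain, M. (1998). Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values. Geometric and Functional Analysis, 8(5), 788--809.
\item Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.
\item Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. Biometrika, 96(1), 187--199.
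\item Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item Goldsmith-Pinkham, P., Hull, P., and Koles\'ar, M. (2024). Contamination bias in linear regressions. American Economic Review, 114(12), 4015--4051.
\item Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics, 114(2), 361--394.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 13--22.
\item Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. Econometrica, 62(2), 467--475.
\item Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.
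\item Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.
\item Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business \& Economic Statistics, 36(3), 400--410.
\item Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. Bulletin de la Soci\'et\'e Math\'ematique de France, 93, 273--299.
\end{list}

\end{document}
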